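# When Is It Safe to Reuse a Shared Model? The Limits of Collaborative Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Collaborative bandit algorithms save exploration by serving a new user, or a user whose interest has just changed, with a model already learned from others. CoDBand (Li, Wu and Wang, 2021) does this by Thompson sampling under a Dirichlet process prior, and its regret bound is an average over that prior. This leaves open whether some prior can keep the benefit of reuse while protecting a user whom the shared model does not fit.

We answer this question for exact Thompson sampling in linear bandits with Gaussian noise, fixed dimension $d\ge2$, and adaptively chosen pools with a bounded total number of arms. We allow every prior that gives mass at least $e^{-n/1000}$ to a fixed neighborhood of the shared model, where $n$ is the number of rounds. Suppose the regret must be at most $n^a$ when the shared model is correct, with $0<a<1/2$. Then the best worst-case regret over these priors is $\tilde\Theta(\min\{n,n^{(d+2)/4-a}\})$. Thus for $d\ge4$ any polynomial gain from reuse forces linear regret, although a confidence-based rule attains $\tilde O(n^{1-a})$ in every fixed dimension. For the Dirichlet process prior, we also give a fixed four-armed population on which, with positive probability, the regret grows linearly forever. With finitely many users and arms, this cannot happen when $d\le3$.

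## 1 Introduction

A recommender system rarely has enough feedback from one person to learn that person's preferences quickly. Collaborative bandits therefore share observations among similar users [6]. When preferences change, sharing can also extend over time, because a model learned for one user last month may fit another user today [13, 14].

Thompson sampling offers a simple way to share: what is known about the population goes into the prior. In CoDBand [14], each new stationary period either adopts an existing model, with probability proportional to its popularity, or draws a fresh one. Under detectability and arm-diversity assumptions, the Bayesian regret bound stated there charges each period only $O(K_T)$ for finding its model among the $K_T$ shared ones. Learning from scratch in a period of length $n$ can cost order $\sqrt n$. The authors also report good results on fixed populations that do not follow the prior, and they propose richer priors based on friendship and recency.

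A Bayesian bound, however, says little about any particular user. Consider someone who agrees with a popular model on every item shown so far, but would disagree on the next one. Each agreement strengthens the posterior belief that this user shares the model, so Thompson sampling becomes less likely to test that belief. One might hope to correct this by tuning the concentration parameter or by designing a better prior.

In this work, we determine how far any such redesign can go. We study exact posterior sampling with Gaussian noise, in fixed dimension $d\ge2$, on adaptively chosen pools with a bounded total number of arms. Let $B$ be the largest regret when the shared model is correct, and let $W$ be the largest regret over all user parameters. We prove that every prior satisfying a weak support condition obeys
$$
1\le B\le c\sqrt{n/\log n}\quad\Longrightarrow\quad W\ge c\min\Big\{n,\ \frac{n^{(d+2)/4}}{B\sqrt{\log n}}\Big\}.
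$$
An explicit prior matches this bound up to logarithmic factors. For $d\ge5$, even $B\le c\sqrt n$ forces linear regret. The obstruction is specific to posterior sampling, since a confidence-based rule achieves $BW=\tilde O(n)$.

We then turn to the Dirichlet process prior on a fixed population. With finitely many users and arms, four is exactly the smallest dimension in which exact Thompson sampling can fail to have sublinear regret almost surely.

These results do not contradict the Bayesian bound of [14], and our pools do not satisfy its arm-diversity assumption. They show that without that assumption, cheap reuse cannot be combined with a sublinear worst-case guarantee once $d\ge4$. This holds even with exact inference and revealed change points.

## 2 Related Work

Collaborative bandit methods share information in two main ways. The first groups users, or stationary periods, by confidence bounds and homogeneity tests [6, 13]. The second encodes the groups in a mixture prior and applies Thompson sampling [9, 14]. Analyses of the second kind usually follow Russo and Van Roy [18] and bound the Bayesian regret.

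Favoring one hypothesis is known to have a price. Lattimore [11] determined the Pareto frontier of multi-armed bandits, where regret $B$ against one arm costs at least order $n/B$ against another. Cheung and Lyu [5] proved a related impossibility for biased offline data, and Li et al. [12] modify Thompson sampling to use such data. The closest work to ours is by Liu and Li [16]. For two actions and two models, they give tight bounds of order $\sqrt{n/p}$ and $\sqrt{(1-p)n}$ when the true model has small or large prior mass $p$. In their setting, Thompson sampling attains the product $n$.

A separate line of work exhibits failures of particular samplers, caused by specific priors [8], approximate inference [17], or high dimension [7, 19]. Hamidi and Bayati [7] show that Gaussian linear Thompson sampling can have linear regret when $d=\Omega(\log n)$. Worst-case guarantees for linear bandits are commonly obtained by inflating or tempering the posterior [2, 3, 10].

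These results do not determine what the best informative prior can achieve in a linear bandit. We show that the product $n$ is lost in dimension three and that the trade-off disappears in dimension four. Several of our ingredients are borrowed. The advantage that Bayes factors give to lower-dimensional hypotheses is the Jeffreys–Lindley effect [15]. Singleton pools followed by a pool $\{0,x\}$ appear in [7], the comparison of two instances follows [11, 16], and our upper bound adapts the saturated-arm argument of [3]. The main new steps are to deduce the shape of an arbitrary prior from its regret, and to construct a prior with the best possible shape.

## 3 Methodology

We first describe Thompson sampling within one stationary period. We then define the two regrets to be compared, and finally introduce the prior that balances them.

### 3.1 Thompson sampling in a stationary period

A period lasts $n$ rounds and has an unknown parameter $\theta^*\in\mathbb R^d$ with $\|\theta^*\|\le1$. In round $t$, the learner picks an arm $x_t$ from a finite pool $\mathcal A_t$ in the unit ball. It observes $\langle x_t,\theta^*\rangle$ plus independent $N(0,1)$ noise. Its regret is
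$$
R_n=\sum_{t=1}^n\Big(\max_{x\in\mathcal A_t}\langle x,\theta^*\rangle-\langle x_t,\theta^*\rangle\Big).
$$
Thompson sampling with prior $\nu$, written $\mathrm{TS}(\nu)$, multiplies $\nu$ by the likelihood of the observed rewards and draws a parameter from the normalized measure. It plays the best arm for that draw, breaking ties by the order of the pool.

We generate the noise in advance. Each arm has its own i.i.d. *stack*, whose $i$-th entry is used at its $i$-th play. If arm $x$ has been played $n_x$ times with noise sum $S_x$, the likelihood relative to the true parameter is
$$
L(\theta)=\exp\sum_x\Big(a_xS_x-\tfrac12n_xa_x^2\Big),\qquad a_x=\langle x,\theta-\theta^*\rangle. \tag{1}
$$

### 3.2 Reuse and safety

Under any joint prior on users and periods, exact Thompson sampling during $n$ consecutive rounds of one period is $\mathrm{TS}(\nu)$. Here $\nu$ is the predictive law of that period's parameter given the past. In [14] it comes from the Pólya urn. We let $\nu$ be arbitrary, which also covers other concentration parameters, base measures and social models.

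Let $\theta_0$ be the shared model, with $\|\theta_0\|=1/2$. After a rotation, $\theta_0=e_1/2$. We write $\theta=(s,\delta)$, where $s$ is the first coordinate. The prior may depend on $\theta_0$ and $n$. We call it *admissible* if
$$
\nu\{\theta:\|\theta-\theta_0\|\le1/100\}\ge e^{-n/1000}. \tag{2}
$$
Every fixed prior with $\theta_0$ in its support is admissible for large $n$.

Fix an integer $A\ge14$. An *environment* chooses the pools, possibly at random and using past arms and rewards, and offers at most $A$ distinct arms in total. The *reuse regret* and the *worst-case regret* of an algorithm are
$$
B=\sup_{\text{environments}}\mathbb E_{\theta_0}R_n,\qquad W=\sup_{\|\theta^*\|\le1}\ \sup_{\text{environments}}\mathbb E_{\theta^*}R_n .
$$
For $\mathrm{TS}(\nu)$ we write $B(\nu)$ and $W(\nu)$.

The positive constants $c,C$ may change from line to line. They are absolute in the lower bound and may depend on $d$ and $A$ in the upper bounds. The notation $\tilde O$ hides a factor $C\log^Cn$.

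### 3.3 A prior for reuse

For $\omega\in[1/n,1/2]$, define the *ray prior*
$$
\nu_\omega=(1-\omega)\nu^{\rm ray}+\omega\nu^{\rm slab}.
$$

- Under $\nu^{\rm ray}$, $\delta=0$ and $s$ is uniform on $[1/4,3/4]$.
- Under $\nu^{\rm slab}$, $s$ is uniform on $[-2,2]$. Independently, $\delta$ has density proportional to $(\|\delta\|+1/n)^{-(d-1)}$ on $\{\|\delta\|\le2\}$.

This prior differs from the Pólya urn in two ways. The atom at $\theta_0$ is spread along a segment, which changes no recommendation but lowers its advantage in the Bayes factor by one dimension. The alternatives also receive comparable mass at every scale of distance from the segment.

## 4 Regret Analysis

We begin with the lower bound. Put $k=\min\{d-1,4\}$ and $m=\lfloor n/10\rfloor$. Only the first $k+1$ coordinates will be used, so we replace $\nu$ by its marginal on them. This preserves (2), and now $\delta\in\mathbb R^k$.

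All our hard environments start with a *calibration stage*. It offers $\{e_1\}$ for $m$ rounds and then each of $\{e_2\},\dots,\{e_{k+1}\}$ once. Let $\mu$ be the posterior after this stage, and define
$$
\begin{aligned}
X&=\{\theta:|s-\tfrac12|>\tfrac14\ \text{ or }\ \|\delta\|_\infty>n\},\\
\mathrm{Core}&=\{\theta\notin X:\|\delta\|_\infty\le n^{-1/2}\},\\
\mathrm{Far}&=\{\theta\notin X:\|\delta\|_\infty\ge1/16\}.
\end{aligned}
$$
The first lemma says that a small reuse regret forces $\mu$ to concentrate near the shared model.

**Lemma 4.1.** *Let $\nu$ be admissible, let $b=\max\{1,B(\nu)\}$, and let $n\ge C$. Under $\theta_0$, with probability at least $1/2$, we have $\mu(X)\le e^{-m/50}$ and both of the following.*

*(a) If $b\le c\sqrt{n/\log n}$, then $\mu(\mathrm{Core})\ge1/2$ and $\mu(\mathrm{Far})\le Cb^2(\log n)/n$.*

*(b) If $b\le c\sqrt n$, then $\mu(\mathrm{Core})\ge n^{-1/4}$.*

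The proof tests each distance from the shared model separately. If $\mu$ had too much mass at some distance, arms tuned to that distance would make the sampler explore needlessly.

Now take a user who agrees with $\theta_0$ in $k-1$ of the $k$ remaining directions. Each confirmed direction reduces the odds of $\mathrm{Far}$ by about $n^{-1/2}$, although it shows nothing about the user's preference in the last direction.

**Lemma 4.2.** *Let $n\ge C$, $f\ge1/n$ and $\zeta>0$. Suppose that under $\theta_0$, with probability at least $1/2$,*
$$
\mu(X)\le e^{-m/50},\qquad \mu(\mathrm{Core})\ge\zeta,\qquad\mu(\mathrm{Far})\le f .
$$
*Put $p=f\zeta^{-1}n^{-(k-1)/2}$ and assume $p\le c$. Then there are a unit vector $u\perp e_1$ and a deterministic sequence of pools, with at most ten arms in total, such that $\mathrm{TS}(\nu)$ satisfies*
$$
\mathbb E_{\theta_0+u/2}R_n\ge c\min\{n,\sqrt{n/p}\}.
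$$

Together the two lemmas give the lower bound.

**Theorem 4.3.** *Let $d\ge2$ and $n\ge C$. Let $\nu$ be any admissible prior, and put $b=\max\{1,B(\nu)\}$.*

*(a) If $b\le c\sqrt{n/\log n}$, then*
$$
W(\nu)\ge c\min\Big\{n,\ \frac{n^{(d+2)/4}}{b\sqrt{\log n}}\Big\}.
$$
*In particular, $W(\nu)\ge cn$ when $d\ge4$.*

*(b) If $d\ge5$ and $b\le c\sqrt n$, then $W(\nu)\ge cn$.*

*Proof.* For (a), apply Lemma 4.2 with $\zeta=1/2$ and $f=Cb^2(\log n)/n$. Then $p=2Cb^2(\log n)n^{-(k+1)/2}$ is small enough, and $\sqrt{n/p}$ has order $n^{(k+3)/4}/(b\sqrt{\log n})$. We have $k+3=d+2$ when $d\le5$, and this quantity is at least $n$ when $k\ge3$. For (b), take $k=4$, $f=1$ and $\zeta=n^{-1/4}$, so that $p=n^{-5/4}$. ∎

For the upper bound, we compare the prior mass of a confidence ellipsoid with the mass of a small optimistic region inside it.

**Lemma 4.4.** *Let $d\ge2$, $\|\theta^*\|\le1$, $I\preceq V\preceq nI$ and $\beta\ge1$. Write $E(r)=\{\theta:\|\theta-\theta^*\|_V\le r\}$. Every closed half-space $H$ containing $\theta^*$ satisfies*
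$$
\nu_\omega(E(\beta))\le C\beta^{2d}(\log n)\,\frac{n^{(d-2)/2}}{\omega}\ \nu_\omega\big(E(1/\beta)\cap H\big).
$$

This inequality bounds the rate of exploration from below, and it leads to the following guarantee.

**Theorem 4.5.** *For fixed $d\ge2$ and $A$, all large $n$, and every $\omega\in[1/n,1/2]$, the ray prior is admissible and satisfies*
$$
B(\nu_\omega)=\tilde O(\sqrt{\omega n}),\qquad W(\nu_\omega)=\tilde O\big(n^{d/4}/\sqrt\omega\big).
$$

Take $\omega=n^{2a-1}/\log^Cn$ and use the trivial bound $W\le2n$. Combined with Theorem 4.3, this determines the trade-off.

**Corollary 4.6.** *For fixed $d\ge2$, $A\ge14$ and $0<a<1/2$,*
$$
\inf\{W(\nu):\nu\text{ admissible},\ B(\nu)\le n^a\}=\tilde\Theta\big(\min\{n,\ n^{(d+2)/4-a}\}\big).
$$

The rate is $n^{1-a}$ for $d=2$, $\min\{n,n^{5/4-a}\}$ for $d=3$, and $n$ for $d\ge4$.

The loss arises only when reuse is combined with posterior sampling. Without reuse, Thompson sampling is safe on these environments: the uniform prior on the ball of radius 2 has $W=\tilde O(\sqrt n)$ (Appendix D). Without posterior sampling, reuse has only the usual price, as the following linear analogue of the unbalanced algorithms of [11] shows.

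**Proposition 4.7.** *For fixed $d$ and every $\varepsilon\in(0,1]$, there is an algorithm with $B=\tilde O(1/\varepsilon)$ and $W\le2\varepsilon n+\tilde O(\sqrt n)$.*

## 5 Evaluations on Fixed Populations

The hard instances above depend on the horizon and use singleton pools. We now evaluate the Dirichlet process prior analytically on a fixed stationary population, the kind of environment used in the third simulation setting of [14].

There are $N$ users with fixed parameters $\theta_1,\dots,\theta_N$. The learner's prior is
$$
\theta_u\mid G\sim G,\qquad G\sim\mathrm{DP}(\alpha_0,G_0),\qquad G_0=N(0,\lambda^{-1}I).
$$
Here $\lambda>0$ is arbitrary, and $\alpha_0>0$ is either fixed or has a hyperprior. Equivalently, the prior draws a partition of the users, with positive probability for every partition, and gives each block an independent parameter from $G_0$. *DP-TS* denotes exact Thompson sampling under this prior. It is the idealized sampler that CoDBand approximates by Gibbs steps.

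**Theorem 5.1.** *Let users arrive i.i.d. with probabilities $w_u>0$. Let the pool be $\{e_1,\dots,e_r\}$ through round $t_0\ge0$ and $\{e_1,\dots,e_d\}$ afterwards. Suppose that $\theta_{u,j}=0$ for all $u$ and all $j\le r$. For $j>r$, put*
$$
g_j=-\sum_uw_u\theta_{u,j},\qquad v_j=\sum_uw_u(\theta_{u,j}+g_j)^2 .
$$
*Assume that every $g_j>0$ and that*
$$
\chi:=\sum_{j>r}\frac{v_j}{g_j^2}<\frac r2-1 .
$$
*Then, with positive probability, DP-TS plays the arms $j>r$ only $O(\log T)$ times in $T$ rounds, and*
$$
R_T/T\to\sum_uw_u\max_j\theta_{u,j}.
$$
*This probability tends to one as $t_0\to\infty$.*

Once the users are pooled, arm $j>r$ is played at most about $2g_j^{-2}\log t$ times. These plays multiply the odds of separating the users by at most about $t^\chi$. The $r$ arms on which the users agree multiply the odds by about $t^{-r/2}$. The condition of the theorem makes the product summable.

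For example, take four arms, five equally frequent users and $t_0=0$. All users have mean $0$ on the first three arms. On the fourth, four users have mean $-0.5$ and one has mean $0.1$. Then $\chi=0.0576/0.38^2<1/2$, so $R_T/T\to0.02$ with positive probability.

The failure can also affect everyone. Take two equally frequent users with $r=7$ and $d=9$, whose last two coordinates are $(0.05,-0.95)$ and $(-0.95,0.05)$. Then $\chi<5/2$. With positive probability, each user receives their best arm in a vanishing fraction of rounds.

These instances lie in the support of the prior but have prior probability zero, so a Bayesian bound does not see them. The next result shows that dimension four is necessary.

**Theorem 5.2.** *Let $d\le3$. Fix finitely many users and a finite set of arms. For any non-anticipating choice of arrivals and of pools from this set, DP-TS has $R_T/T\to0$ almost surely.*

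## 6 Conclusions & Future Work

For exact Thompson sampling with admissible priors and a bounded number of arms, we determined the trade-off between reuse and worst-case regret up to logarithmic factors. From dimension four onward, changing the prior cannot make a polynomial gain from reuse safe. A system that needs both must change its selection rule or rely on assumptions about the pools.

Several questions remain. The logarithmic factors in Theorem 4.5 grow with the number of arms, and we do not know the trade-off for unrestricted pools when $d\le3$. Our results also do not cover tempered posteriors, or the particular Gibbs updates and change detector of CoDBand.

## A Proof of Lemma 4.1

In Appendices A and B, each stage uses fresh noise stacks and unused rounds offer $\{0\}$. Probabilities are under $\theta_0$ unless stated otherwise.

**Calibration.** Let $\mathcal G$ be the event that $|S_x|\le10\sqrt{n_x}$ for all $k+1$ arms at the end of calibration. It has probability at least $0.95$. On $\mathcal G$, Eq. (1) gives
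$$
\log L\ge-\frac m{20000}-C\sqrt m\ \text{ on the ball in (2)},\qquad \log L\le-\frac m{32}+C\sqrt m\ \text{ on }X.
$$
The ball has prior mass at least $e^{-(m+1)/100}$. Hence $\mu(X)\le e^{-m/50}$ for large $n$.

**A test at one scale.** Fix a calibration outcome in $\mathcal G$ and define
$$
F(r)=n^{-2}+\mu\{\theta\notin X:\|\delta\|_\infty\le r\},\qquad q(r)=1-\frac{F(r)}{F(2r)}.
$$
Take $r>0$ with $q=q(r)>0$, and put
$$
g=\min\Big\{(nq)^{-1/2},\ \frac12,\ \frac r2\Big\},\qquad h=\lceil g^{-2}\rceil .
$$
Then $hg^2\le2$ and $h\ge nq$. In each of the next $m$ rounds, the environment offers $\{0,x\}$. It draws $x$ uniformly from the $2k$ arms
$$
\pm(g/r)e_j-ge_1,\qquad 2\le j\le k+1.
$$
These arms lie in the unit ball, and each play of one costs $g/2$. The environment uses at most $3k+2\le14$ arms in total.

With probability at least $1/2$, the partial sums of all $2k$ stacks satisfy
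$$
\max_{i\le h}|S_i|\le10\sqrt h\qquad\text{and}\qquad S_i^2\le6i\log n\ \text{ for all }i\le n.
$$
This follows from Kolmogorov's inequality and a union bound. Condition on such stacks, and let $L$ be the likelihood of the test rounds. We have $L\le n^{24}$ everywhere, so $\int_XL\,d\mu\le n^{-2}$.

If $\theta\notin X$ and $\|\delta\|_\infty\le2r$, then $|a_x|\le3g$ for every test arm. Thus $c\le L(\theta)\le C$ for these $\theta$, as long as test arms have been played at most $h$ times in total. During that time, the posterior probability of $\{\theta\notin X:\|\delta\|_\infty>r\}$ is at least
$$
\frac{c\,(F(2r)-F(r))}{c\,(F(2r)-F(r))+CF(r)}\ge c'q.
$$
A draw from this set has $s\le3/4$, so it strictly prefers at least one test arm to $0$. Each round therefore plays a test arm with conditional probability at least $cq$, until $h$ such plays have occurred.

The number of these plays stochastically dominates $\min\{h,Y\}$ with $Y\sim\mathrm{Bin}(m,cq)$. Since $\min\{h,Y\}\ge Y-Y^2/(4h)$ and $h\ge\max\{1,\mathbb EY\}$, its mean is at least $\mathbb EY/2$. Given the calibration outcome, the expected regret is therefore at least $cgnq\ge c'\Psi(r)$, where
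$$
\Psi(r)=\min\big\{\sqrt{nq(r)},\ nq(r),\ r\,nq(r)\big\}.
$$

**Summing over scales.** Let $\mathcal R=\{2^in^{-1/2}:i\ge0\}\cap(0,n]$. After calibration, let the environment test the scale $r\in\mathcal R$ that maximizes $\Psi$. The definition of $B$ gives $\mathbb E[\mathbf 1_{\mathcal G}\max_{\mathcal R}\Psi]\le Cb$. By Markov's inequality, with probability at least $1/2$, both $\mathcal G$ and $\max_{\mathcal R}\Psi\le4Cb$ hold. Since $b\ge1$, on this event
$$
q(r)\le C\Big(\frac{b^2}n+\frac b{nr}\Big)\qquad\text{for all }r\in\mathcal R. \tag{3}
$$
Also, $1\le F(r)\le2$ for $r\ge n$, and $F$ is constant there.

For (a), sum the inequalities $F(2r)-F(r)\le2q(r)$. For every $r_0\in\mathcal R$ this gives
$$
\mu\{\theta\notin X:\|\delta\|_\infty>r_0\}\le C\Big(\frac{b^2\log n}n+\frac b{nr_0}\Big).
$$
The choice $r_0=n^{-1/2}$ bounds $\mu(\mathrm{Core})$, and a choice $r_0\in[1/32,1/16)$ bounds $\mu(\mathrm{Far})$.

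For (b), Eq. (3) gives $q(r)\le1/10$ on $\mathcal R$ when $c$ is small. Hence, for large $n$,
$$
F(n^{-1/2})\ge0.9^{\,1+1.5\log_2n}\ge2n^{-1/4}.
$$
Subtracting $n^{-2}$ completes the proof. ∎

## B Proof of Lemma 4.2

Draw $u$ uniformly from the unit sphere of the $\delta$-coordinates. Let $P_u$ be the projection of $\mathbb R^k$ onto $u^\perp$. Two stages follow calibration.

- The *agreement stage* offers each vector of an orthonormal basis of $u^\perp\subset\mathbb R^k$, alone, for $m$ rounds. It is empty if $k=1$.
- The *choice stage* offers $\{0,x\}$ for $m$ rounds, where $x=\kappa(u-e_1/2)$.

We choose $\kappa\le1/2$ below. Put $h=\lceil\kappa^{-2}\rceil$, so that $h\kappa^2\le2$.

Let $z\in\mathbb R^{k-1}$ collect the noise sums of the agreement stage, divided by $\sqrt m$. Let $S_i$ be the partial sums of the stack of $x$. Let $L_i$ be the likelihood of the agreement stage together with the first $i$ plays of $x$, and put
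$$
M_i=\int_{\mathrm{Far}\cup X}L_i\,d\mu.
$$
Given everything except the stack of $x$, the sequence $M_i$ is a nonnegative martingale.

For $k\ge2$, the angle $\phi$ between $u$ and a fixed $\delta$ has density proportional to $\sin^{k-2}\phi$. Hence, whenever $\|\delta\|\ge1/16$,
$$
\mathbb E_u\exp(-m\|P_u\delta\|^2/4)\le Cn^{-(k-1)/2}.
$$
This is trivial for $k=1$. By the Markov, Kolmogorov and Ville inequalities, the following all hold with probability at least $0.4$:

1. The three bounds on $\mu$ in the lemma hold, and the $k$ single calibration plays have noise at most $10$ in absolute value.
2. We have $\|z\|\le10$ and $\int_{\mathrm{Far}}\exp(-m\|P_u\delta\|^2/4)\,d\mu\le Cfn^{-(k-1)/2}$.
3. We have $\max_{i\le h}|S_i|\le10\sqrt h$ and $\sup_iM_i\le100M_0$.

Condition on $u$ and on stacks with these properties. Eq. (1) gives
$$
L_0\le\exp(\|z\|^2-m\|P_u\delta\|^2/4).
$$
Since $f\ge1/n$, the contribution of $X$ is absorbed in the constant, and $M_i\le Cfn^{-(k-1)/2}$ for all $i$.

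On $\mathrm{Core}$ we have $\sqrt m\|\delta\|\le1$ and $|\langle x,\theta-\theta_0\rangle|\le\kappa$. Thus $L_i\ge c$ there for all $i\le h$, and $\int L_i\,d\mu\ge c\zeta$.

A draw outside $X$ can select $x$ only if $\langle u,\delta\rangle\ge s/2\ge1/8$. Since $k\le4$, such a draw lies in $\mathrm{Far}$. Until $x$ has been played $h$ times, each round therefore plays it with conditional probability at most $C_1p$. The constant $C_1$ does not depend on $\kappa$.

Choose
$$
\kappa=\min\{1/2,\ (2C_1mp)^{-1/2}\}.
$$
Then $2C_1mp\le h\le m/2$ for $p\le c$ and large $n$. The number of plays of $x$, capped at $h$, has conditional mean at most $h/2$. So with probability at least $0.2$, properties 1–3 hold and $x$ is played fewer than $h$ times.

Finally, we change measure to $\theta'=\theta_0+u/2$. This parameter agrees with $\theta_0$ on $e_1$ and on every arm of the agreement stage. It changes the mean of each single calibration play by at most $1/2$, and the mean of $x$ by $\kappa/2$. On the event just found, the likelihood ratio of the whole run at $\theta'$ is therefore at least $c$.

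It follows that under $\theta'$, averaged over $u$, the arm $x$ is played fewer than $m/2$ times with probability at least $c$. Some fixed $u$ has the same property. Each omission of $x$ costs $\langle x,\theta'\rangle=\kappa/4$. The expected regret is thus at least $cm\kappa\ge c'\min\{n,\sqrt{n/p}\}$. ∎

## C Proof of Lemma 4.4

Here $k=d-1$. Let $v$ be the volume of $\{y:\|y\|_V\le1\}$. The projection of this ellipsoid onto the $\delta$-coordinates has all its semi-axes in $[n^{-1/2},1]$. Call the largest one $\tau$. Put $\ell=V_{11}^{-1/2}$, and let $\rho$ be the norm of the $\delta$-part of $\theta^*$. The Schur complement formula for $\det V$ gives
$$
v\ge c\,\ell\,\tau\,n^{-(k-1)/2}. \tag{4}
$$

The normalizing constant of the slab has order $\log n$. The set $E(1/\beta)$ lies in the slab's support, and $\|\delta\|+1/n\le\rho+2\tau$ on it. The half-space $H$ contains at least half its volume. Therefore
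$$
\nu_\omega(E(1/\beta)\cap H)\ge\frac{c\,\omega\,v}{\beta^d(\rho+\tau)^k\log n}. \tag{5}
$$

Suppose first that $\rho\ge2\beta\tau$. Then $\|\delta\|\ge\rho/2$ on $E(\beta)$, so this set misses the segment and $\nu_\omega(E(\beta))\le C\beta^dv\rho^{-k}$. Comparing with (5) proves the claim.

Now suppose that $\rho<2\beta\tau$. Every line parallel to $e_1$ meets $E(\beta)$ in an interval of length at most $2\beta\ell$. In both components of the prior, the density of $s$ given $\delta$ is at most $2$. Hence $\nu_\omega(E(\beta))\le4\beta\ell$. By (4) and $\tau\le1$, the right side of (5) is at least
$$
\frac{c\,\omega\,\ell\,n^{-(k-1)/2}}{\beta^{d+k}\log n}.
$$
The claim follows again. ∎

## D Proof of Theorem 4.5

Admissibility holds because $\nu_\omega$ gives the ball in (2) mass at least $1/50$.

**The noise.** Index the $A$ stacks by the order in which arms are first offered, and put
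$$
\Lambda_j=\max_{1\le i\le n}\exp\big(S_{j,i}^2/(2i)\big),\qquad\Lambda=\prod_j\Lambda_j.
$$
Let $\mathcal G$ be the event that every $\Lambda_j\le n^3$. Its complement has probability at most $2A/n^2$ and contributes $O(1)$ to the expected regret.

For $y\ge1$, cover $[1,n]$ by at most $1+2y\log n$ intervals whose endpoints have ratio $1+1/y$. The Gaussian maximal inequality on each interval gives
$$
\mathbb P(\log\Lambda_j>y)\le2(1+2y\log n)e^{1-y}.
$$
Integrating up to $y=3\log n$ and using independence, we obtain
$$
\mathbb E[\Lambda\mathbf 1_{\mathcal G}]\le(C\log^3n)^A. \tag{6}
$$
From now on, condition on stacks in $\mathcal G$.

**The posterior.** In round $t$, let $V=I+\sum_{i<t}x_ix_i^\top$, and define $E(\cdot)$ as in Lemma 4.4. Take $\beta=C\sqrt{\log n}$ with $C$ large. The prior is supported within distance $4$ of $\theta^*$. On its support, (1) gives
$$
L\le\Lambda,\qquad L(\theta)\le\Lambda^2\exp\big(4-\|\theta-\theta^*\|_V^2/4\big),\qquad L\ge e^{-2}\ \text{ on }E(1/\beta).
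$$
The last inequality uses $|\sum_xa_xS_x|\le\sqrt{2\log\Lambda}\,\|\theta-\theta^*\|_V$.

The set $E(1/\beta)$ has prior mass at least $n^{-d-2}$ for large $n$. The posterior mass outside $E(\beta)$ is therefore at most $n^{-2}$. Draws outside $E(\beta)$ contribute $O(1)$ to the regret, and we omit them from the counts below.

We also obtain $\int L\,d\nu_\omega\le2\Lambda\,\nu_\omega(E(\beta))$. By Lemma 4.4, every closed half-space $H$ containing $\theta^*$ satisfies
$$
\mathbb P\big(\text{draw}\in E(1/\beta)\cap H\mid\text{past}\big)\ge\frac p\Lambda,\qquad\text{where }\ \frac1p=\tilde O\Big(\frac{n^{(d-2)/2}}{\omega}\Big). \tag{7}
$$

**Worst-case regret.** Fix $\varepsilon\in(0,2]$. Let $N(\varepsilon)$ count the rounds with instantaneous regret at least $\varepsilon$, so that the regret is $\int_0^2N(\varepsilon)\,d\varepsilon$.

Call an arm *wide* if $\beta\|x\|_{V^{-1}}>\varepsilon/4$. Since $\|x\|_{V^{-1}}^2\le1/n_x$, wide arms are played at most
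$$
J=A(1+16\beta^2/\varepsilon^2)=\tilde O(\varepsilon^{-2})
$$
times. A draw in $E(\beta)$ estimates the mean of every other arm to within $\varepsilon/4$.

Call a round *critical* if every arm in its pool with gap at most $\varepsilon/4$ is wide. In a noncritical round, the played arm is wide or has gap at most $3\varepsilon/4$. These rounds contribute at most $J$ to $N(\varepsilon)$.

In a critical round, let $x^*$ be an optimal arm. Choose a half-space $H$ containing $\theta^*$ on which $\langle x^*,\theta-\theta^*\rangle\ge0$. For a draw in $E(1/\beta)\cap H$, the played arm has a sampled mean of at least $\langle x^*,\theta^*\rangle$. If that arm were not wide, its gap would be at most $\varepsilon/4$, which is impossible in a critical round.

By (7), each critical round thus plays a wide arm with probability at least $p/\Lambda$. The expected number of critical rounds is at most $\Lambda J/p$. Averaging over the stacks with (6) gives
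$$
W(\nu_\omega)\le O(1)+\int_0^2\min\Big\{n,\ \tilde O\Big(\frac1{p\varepsilon^2}\Big)\Big\}\,d\varepsilon=\tilde O\big(\sqrt{n/p}\big)=\tilde O\big(n^{d/4}/\sqrt\omega\big).
$$

**Reuse regret.** Let $\theta^*=\theta_0$ and $\ell=V_{11}^{-1/2}$. The points $\theta_0+ye_1$ with $|y|\le\ell/(4\beta)$ lie in both the segment and $E(1/\beta)$. Together with the bound on intervals from Appendix C, this gives
$$
\int L\,d\nu^{\rm ray}\ge c\ell/\beta,\qquad\int_{E(\beta)}L\,d\nu^{\rm slab}\le\Lambda\beta\ell.
$$
A slab draw in $E(\beta)$ is therefore at most $C\beta^2\omega\Lambda$ times as likely as a ray draw. Ray draws always select an optimal arm. Hence the conditional mean of $N(\varepsilon)$ is at most $C\beta^2\omega\Lambda n$.

In a critical round, a ray draw plays a wide arm. The same comparison shows that critical rounds contribute at most $C\beta^2\omega\Lambda J$ to this mean. Noncritical rounds contribute at most $J$. By (6),
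$$
B(\nu_\omega)\le O(1)+\int_0^2\tilde O\big(\min\{\omega n,\varepsilon^{-2}\}\big)\,d\varepsilon=\tilde O(\sqrt{\omega n}).\qquad∎
$$

For the uniform prior on the ball of radius 2, the ratio of masses in Lemma 4.4 is at most $2\beta^{2d}$. The worst-case argument then applies with $1/p=\tilde O(1)$ and gives $W=\tilde O(\sqrt n)$.

## E Proof of Proposition 4.7

Let $V_t=I+\sum_{i<t}x_ix_i^\top$, and let $\hat\theta_t$ be the ridge estimate. Put $\beta_0=1+\sqrt{2\log n+d\log(1+n)}$. We use two facts from [1, Theorem 2 and Lemma 11]. With probability at least $1-1/n$, we have $\|\hat\theta_t-\theta^*\|_{V_t}\le\beta_0$ for all $t\le n$. Also, $\sum_t\|x_t\|^2_{V_t^{-1}}\le2d\log(1+n)$.

Write $\sigma_t(x)=2\beta_0\|x\|_{V_t^{-1}}$, and let $\Delta_t(x)$ be the gap of $x$ in the current pool under $\theta_0$. The algorithm has three cases.

1. If $\|\hat\theta_t-\theta_0\|_{V_t}>\beta_0$, play the arm with the largest upper confidence bound.
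2. Otherwise, if $\max_x(\sigma_t(x)-\Delta_t(x))\ge\varepsilon$, play a maximizer.
3. Otherwise, play an optimal arm for $\theta_0$.

Work on the confidence event, whose complement costs at most $2$ in expectation. Case 1 has regret at most $\sigma_t(x_t)$. In the other cases, $|\langle x,\theta^*-\theta_0\rangle|\le\sigma_t(x)$ for every $x$. In case 2, $x_t$ maximizes the valid upper bound $\langle x,\theta_0\rangle+\sigma_t(x)$, so its regret is at most $2\sigma_t(x_t)$. In case 3, the regret is at most $2\varepsilon$. Cauchy–Schwarz now gives the bound on $W$.

If $\theta^*=\theta_0$, only case 2 causes regret. In that case $\sigma_t(x_t)\ge\varepsilon$, so $\Delta_t(x_t)\le\sigma_t(x_t)\le\sigma_t(x_t)^2/\varepsilon$. Summing gives the bound on $B$. ∎

## F Proof of Theorem 5.1

DP-TS draws a partition from its posterior and then a parameter for the current user's block. Suppose that block has played arm $j$ a total of $n_j$ times with reward sum $Y_j$. Its sampled mean for arm $j$ is
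$$
\frac{Y_j}{n_j+\lambda}+\frac{\xi_{t,j}}{\sqrt{n_j+\lambda}},\qquad \xi_t\sim N(0,I_d). \tag{8}
$$
Relative to pure noise, the marginal likelihood of those rewards is
$$
\sqrt{\frac{\lambda}{n_j+\lambda}}\ \exp\Big(\frac{Y_j^2}{2(n_j+\lambda)}\Big). \tag{9}
$$

**An auxiliary process.** Follow DP-TS through round $t_0$, and always use the one-block partition afterwards. Let $O_t$ be the posterior odds against that partition, evaluated on the auxiliary history before round $t$. Using independent uniform variables to decide whether DP-TS selects it, we can couple the two processes so that they agree forever with probability at least
$$
\mathbb E\prod_{t>t_0}(1+O_t)^{-1}. \tag{10}
$$

We construct the auxiliary processes for all $t_0$ on one probability space. They share the vectors $\xi_t$, an i.i.d. user sequence $u'_t$, and a noise stack for each pair $(u,j)$ with $j\le r$. For each $j>r$, they share an i.i.d. stack of user–reward pairs.

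After round $t_0$, the choice of arm does not depend on the current user. We may therefore choose the arm first and, if it is some $j>r$, read the user and the reward from its stack. In all other rounds the user is $u'_t$. The estimates below use only properties of these shared variables, so they hold almost surely and uniformly in $t_0$. Constants may depend on the instance and the prior.

**The first $r$ arms are played often.** Let $z_t=C\sqrt{\log\log t}$ with $C$ large. By the law of the iterated logarithm for the finitely many stacks, the following hold for all large $t$:

- For $j\le r$ and every block of users, $|Y_j|\le z_t\sqrt{n_j+\lambda}$.
- For $j>r$ and the block of all users, $|Y_j+g_jn_j|\le z_t\sqrt{n_j+\lambda}$.

Fix $u$ and $j\le r$. Suppose that $u'_t=u$, that $\xi_{t,j}>z_t$, and that $\xi_{t,i}<-z_t$ for all $i\ne j$. By (8), arm $j$ has the only positive sampled mean, so it is played for $u$. These events are independent over $t$ and have probability $t^{-o(1)}$. Hence every user plays every arm $j\le r$ at least $t^{1-o(1)}$ times by round $t$.

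**The other arms are played rarely.** By Borel–Cantelli, $\|\xi_t\|_\infty\le\sqrt{(2+o(1))\log t}$. In particular, the sampled mean of arm 1 tends to zero. If an arm $j>r$ is played in a late round $t$, then (8) implies
$$
-\frac{g_jn_j}{n_j+\lambda}+\sqrt{\frac{(2+o(1))\log t}{n_j+\lambda}}\ge-o(1).
$$
Its total count by round $t$ therefore satisfies
$$
n_j\le(2+o(1))\,g_j^{-2}\log t. \tag{11}
$$

**The odds are summable.** Use (9) to compare a partition having at least two blocks with the one-block partition. Each arm $j\le r$ contributes at most $-(1/2-o(1))\log t$ to the log Bayes factor. Indeed, every block has count $t^{1-o(1)}$, and every exponent in (9) is $O(z_t^2)$.

For $j>r$, the square-root factors contribute at most $O(\log\log t)$. For a block $U$, let $w_U$ be its arrival probability and $\bar\theta_{U,j}$ its weighted mean on arm $j$. By the strong law of large numbers for the stack of arm $j$, the exponents contribute
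$$
\frac{n_j}2\Big(\sum_Uw_U\bar\theta_{U,j}^2-g_j^2\Big)+o(n_j)+O(1).
$$
By Jensen's inequality, the expression in parentheses is at most $v_j$.

There are finitely many partitions, so (11) gives $O_t\le t^{\chi-r/2+o(1)}$. Hence $O_t\le Kt^{-1-\eta}$ for all $t$, for some $\eta>0$ and an almost surely finite $K$ that does not depend on $t_0$. The quantity in (10) is at least
$$
\mathbb E\exp\Big(-K\sum_{t>t_0}t^{-1-\eta}\Big).
$$
This is positive, and it tends to one as $t_0\to\infty$ by dominated convergence.

When the processes agree, (11) holds for DP-TS. All but $O(\log T)$ of its plays then have mean zero. The law of large numbers for the arrivals gives the stated limit. ∎

## G Proof of Theorem 5.2

Let $A$ be the number of arms. Constants may depend on the instance and the prior. Fix a user with parameter $\theta^*$, and let $t$ count that user's rounds. We may restrict attention to paths on which the user appears infinitely often.

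Let $L_t$ be the user's own likelihood (1). The posterior $P_t$ of the user's parameter is proportional to $L_t\,d\pi_t$, where $\pi_t$ is the predictive law based on the other users' likelihoods. Given any partition of the other users, this user has positive prior probability of forming a new block. Hence $\pi_t\ge cG_0$ for all $t$.

Let $\gamma$ be the smallest positive difference between the means of two arms. If there is none, the user has no regret. Define
$$
U=\{\theta:\|\theta-\theta^*\|\le\gamma/4\},\qquad D_x=\{\theta:|\langle x,\theta-\theta^*\rangle|\ge\gamma/2\}.
$$
A draw in $U$ selects an optimal arm. We claim that almost surely there is a finite $K$ such that
$$
P_t(D_x)\le K\,t\,e^{-\gamma^2n_x/64}\,P_t(U)\qquad\text{for all }t\text{ and }x. \tag{12}
$$

**Proof of (12).** Let $\mathcal I$ be the set of arms that the user plays infinitely often. Let $L'_t$ be their part of the likelihood, and put $V'=\sum_{x\in\mathcal I}n_xxx^\top$. Along the path, the remaining factor of $L_t$ is uniformly bounded above on $\mathbb R^d$ and bounded away from zero on $U$. It can therefore be absorbed in $K$.

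For large $t$, let $\hat\theta$ maximize $L'_t$ over $\theta^*+\operatorname{span}\mathcal I$. A weighted least squares solution is a convex combination of the solutions of the nonsingular square subsystems [4]. Here the equations are $\langle x,\hat\theta-\theta^*\rangle=S_x/n_x$ for $x\in\mathcal I$, and their right sides tend to zero. Thus $\hat\theta\to\theta^*$.

Once $\|\hat\theta-\theta^*\|\le\gamma/8$, integration over $\{\|\theta-\hat\theta\|_{I+V'}\le\gamma/8\}\subset U$ gives
$$
\int_UL'_t\,dG_0\ge c\,L'_t(\hat\theta)\det(I+V')^{-1/2}.
$$
For $\theta\in D_x$, put $Q=\|\theta-\hat\theta\|_{V'}^2$, so that $L'_t(\theta)=L'_t(\hat\theta)e^{-Q/2}$. Since $\|\theta-\hat\theta\|\ge\gamma/4$, the smallest eigenvalue of $V'$ is at most $16Q/\gamma^2$. All eigenvalues of $I+V'$ are at most $t$. Using $d\le3$, we obtain
$$
\frac{L'_t(\theta)}{\int_UL'_t\,dG_0}\le Ct^{(d-1)/2}\sqrt{1+Q}\,e^{-Q/2}\le C't\,e^{-Q/4}.
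$$
If $x\in\mathcal I$, then $Q\ge n_x\gamma^2/16$. Otherwise $n_x$ stays bounded. Since $\pi_t$ is a probability measure with $\pi_t\ge cG_0$, this proves (12) for large $t$. Enlarging $K$ covers the remaining rounds.

**Counting mistakes.** Let $y_t$ be the optimal arm in the current pool that is most likely to be played, and let $q_t$ be that probability. Then $q_t\ge P_t(U)/A$. If a suboptimal arm $x$ is played, the draw lies in $D_x\cup D_{y_t}$.

By (12), $P_t(D_x)\le Kt^{-2}$ whenever $n_x\ge C\log t$. The conditional Borel–Cantelli lemma shows that only $O(\log T)$ of the first $T$ rounds play an arm $x$ with a draw in $D_x$.

For the other case, each play increases the count of the played arm, so
$$
\mathbb E\sum_tq_t\,e^{-\gamma^2n_{y_t}/64}\le A\sum_{i\ge0}e^{-\gamma^2i/64}<\infty .
$$
By (12), $\sum_tP_t(D_{y_t})/t<\infty$ almost surely. Kronecker's lemma gives $\sum_{t\le T}P_t(D_{y_t})=o(T)$. By the strong law for bounded martingale differences, only $o(T)$ draws fall in $D_{y_t}$.

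The user therefore receives a suboptimal arm in $o(T)$ rounds. Summing over the finitely many users completes the proof. ∎
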